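# Comparison of Observation Channels in Average-Reward Intermittently Observable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channels that carry state information to a controller are usually ranked by delivery rate or by age of information. This paper determines the ranking that control itself induces. We prove that a stationary ergodic channel is at least as good as another for every finite Markov decision process (MDP) if and only if it can simulate the other causally, without ever holding older information. When this fails, some MDP with rewards in $\{0,1\}$ earns almost 0 over the first channel and almost 1 over the second. For renewal erasure channels the criterion is explicit: the age of the worse channel must equal in law the age of the better one plus an independent nonnegative variable. We then show that, for a positive transition kernel, age metrics rank channels correctly for all rewards exactly when the actions do not affect the transitions. Finally, we find the best Bernoulli bounds for a Gilbert–Elliott channel, and prove that the comparison is undecidable for general finite-state channels.

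## I. Introduction

In an intermittently observable MDP (IOMDP), the state reaches the controller over an unreliable channel. Avrachenkov, Dhiman and Kavitha [1] proved strong duality for the constrained average-reward problem when packets arrive independently with probability $\rho$. Chen and Liew [2, Theorem 2] showed that the discounted value increases with $\rho$. Asadi, Chatterjee and Lurie [3] gave an approximation algorithm for the average value in the wider class of revealing models.

Wireless links also have bursts, delays and queues, so no single parameter describes them. A designer choosing between two links needs to know which is better for control. A user of the linear program in [1] needs to know which $\rho$ may safely replace the real link.

The usual guide is the age of information [4]. For monitoring a Markov source [5], and for linear-quadratic control [6], performance is the expectation of a monotone function of the age. The mean age alone is known to be a poor proxy [7]. A much stronger requirement is stochastic ordering of the whole age process [8], which covers every monotone age metric at once. To our knowledge, no necessary and sufficient condition was known for general MDPs.

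Specifically, we prove the following.

- The control order is the existence of a causal coupling that orders the ages. Every failure of the order produces the largest possible performance gap (Theorem 1).
- For renewal erasure channels, the control order is the convolution order of the stationary ages (Theorem 2).
- Every positive kernel that depends on the action has a reward for which all age metrics, taken together, rank some two channels wrongly (Theorem 3). The action-independent kernels, used in the wireless example of [1], are the only exception.

Theorem 1 is a relative of Blackwell's comparison of experiments [9] and its sequential versions [10], [11], and it uses a separation argument as they do. It also uses the linear description of causal couplings [12] and the Derman–Strauch construction [13]. Two features prevent a direct application of those comparison theorems. The channels may deliver samples taken at different times. Also, an MDP cannot see the channel, so its reward cannot test the channel directly. We construct an MDP that makes the controller report an age and audits the report.

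Theorem 2 uses the elementary discrete case of Rost's stopping theorem [14]. The same ratio of transforms appears in Bertoin's embedding theorem for regenerative sets [15].

Finally, we apply the results to fading channels and packet scheduling.

## II. Constrained Finite MDP Model

A *plant* is a tuple $M=(\mathcal S,\mathcal A,P,r,s_0)$. Here $P_a$ is the transition matrix of action $a$, $r(s,a)$ is the reward, and $s_0$ is a known initial state.

**A.1** *The sets $\mathcal S$ and $\mathcal A$ are finite.*

A plant, or its kernel, is *positive* if every entry of every $P_a$ is positive. Positive plants satisfy the recurrence assumption of [1]. We realize the dynamics as $s_{t+1}=\Phi(s_t,a_t,\xi_{t+1})$ with i.i.d. noises $\xi_t$. The objective is

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[r(s_t,a_t)].\tag{1}$$

A constrained problem also bounds the upper limits of finitely many expected average costs.

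## III. IOMDP Model

### A. Channels and policies

A *channel* is a process $X_t=(\eta^X_t,\sigma^X_t)$, $t\in\mathbb Z$. The age $\eta^X_t\in\{0,1,\dots\}$ satisfies $\eta^X_{t+1}\le\eta^X_t+1$. The label $\sigma^X_t$ lies in a finite set and carries any side information, such as the fading level.

**A.2** *Every channel is stationary, ergodic and independent of the plant noise.*

The freshest state known at time $t\ge0$ is the one at time $\ell_t=\max(t-\eta^X_t,0)$. A *policy over $X$* chooses $a_t$ as a measurable function of the channel's past $X_{\le t}$, the states $s_{\ell_0},\dots,s_{\ell_t}$, and an independent random seed. Let $v_X(M)$ be the supremum of (1) over these policies.

An *erasure channel* has no labels and satisfies $\eta_{t+1}\in\{0,\eta_t+1\}$. It *delivers* at $t$ if $\eta_t=0$. It is *renewal* if the gaps between deliveries are i.i.d. It is *finite-state* if its delivery indicators are a function of a finite irreducible Markov chain, which may be hidden. The channel of [1], with independent deliveries, is denoted by $\mathrm{Ber}(\rho)$.

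### B. Three ways to compare channels

- **Marginal order:** *$X$ is marginally fresher than $Y$ if $\Pr(\eta^X_0>n)\le\Pr(\eta^Y_0>n)$ for all $n$.*

- **Pathwise order:** *$X$ is pathwise fresher than $Y$ if they can be coupled so that $\eta^X_t\le\eta^Y_t$ for all $t$.* Every nondecreasing functional of the age path then favors $X$. This is the order used in [8].

- **Causal order:** *$X\succeq Y$ if there is a jointly stationary coupling with $\eta^X_t\le\eta^Y_t$ for all $t$, such that*
$$\mathbb E[\psi(X)\mid X_{\le t},Y_{\le t}]=\mathbb E[\psi(X)\mid X_{\le t}]\tag{2}$$
*for every $t$ and every bounded measurable $\psi$.*

Condition (2) says that $Y$ is produced from $X$ without looking at the future of $X$. Each order implies the one listed before it.

## IV. Comparison of Channels

### A. General channels

**Theorem 1 [Comparison].** *Assume A.1–2. The following are equivalent:*

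*(i) $v_X(M)\ge v_Y(M)$ for every positive plant $M$;*

*(ii) $X\succeq Y$;*

*(iii) for every plant and every policy over $Y$, some policy over $X$ gives $(s_t,a_t)$ the same law at every time $t$.*

*If these fail, then for every $\varepsilon>0$ there is a positive plant $M$ with rewards in $\{0,1\}$ such that*
$$v_X(M)\le\varepsilon,\qquad v_Y(M)\ge1-\varepsilon.\tag{3}$$

**Proof** is in the Appendix. $\square$

By (iii), a comparison valid for unconstrained positive plants also holds for multichain plants, for any number of constraints, and for discounted rewards.

If $X\succeq Y$ are erasure channels, the deliveries of $Y$ form a subset of those of $X$. Equal rates then force equal laws. Hence any two distinct erasure channels with the same rate are incomparable, and (3) holds in both directions.

### B. Renewal channels

Let $X$ be a renewal channel with gap law $f$ and generating function $F$. Let $Y$ be any erasure channel. For a past $y=Y_{\le0}$ that ends in a delivery, let $f_y$ be the conditional law of the next gap, with generating function $F_y$. Define the formal power series

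$$W_y(z)=\sum_{n\ge0}w_y(n)z^n=\frac{1-F_y(z)}{1-F(z)}.\tag{4}$$

**Theorem 2 [Convolution order].** *Assume A.2, and let $X$ be renewal.*

*(i) $X\succeq Y$ if and only if $w_y(n)\ge0$ for all $n$ and almost all $y$.*

*(ii) If $Y$ is also renewal, then $X\succeq Y$ if and only if*
$$\eta^Y_0\overset{d}{=}\eta^X_0+Z$$
*for some nonnegative integer variable $Z$ independent of $\eta^X_0$.*

**Proof:** *Necessity in (i).* Write $1/(1-F(z))=\sum_n u(n)z^n$. Thus $u(n)$ is the probability that $X$ delivers $n$ slots after a delivery. Take a causal coupling, condition on $Y_{\le0}=y$, and let $\tau$ be the first delivery of $Y$ after time 0.

Every delivery of $Y$ is a delivery of $X$. By (2), $X$ starts afresh at such a time, even given the joint past. Splitting the event $\{\eta^X_n=0\}$ according to $\tau$ gives

$$u(n)=\sum_{j=1}^n f_y(j)u(n-j)+\Pr(\tau>n,\ \eta^X_n=0\mid y).$$

By (4), the last term is $w_y(n)$, which is therefore nonnegative.

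*Sufficiency in (i).* Equation (4) gives $w_y(0)=1$ and, for $n\ge1$,

$$m_y(n):=\sum_{j<n}w_y(j)f(n-j)=w_y(n)+f_y(n).$$

Run a renewal process with gap law $f$ from time 0. At a renewal at time $n\ge1$, stop with probability $f_y(n)/m_y(n)$. By induction, a renewal occurs at $n$ with no earlier stop with probability $m_y(n)$. Of this mass, $f_y(n)$ stops and $w_y(n)$ continues. The stopping time thus has law $f_y$. Let $\Lambda_y$ be the law of the stopped path.

Now sample $Y$. Fill its gaps independently with deliveries of $X$, using $\Lambda_y$ conditioned on the gap length, where $y$ is the past of $Y$ at the start of the gap. This coupling is stationary and orders the ages.

Given the joint past at a delivery of $Y$, the next gap has law $f_y$, so the next filled gap has law $\Lambda_y$. Hence at every time, given the joint past, $X$ delivers in the next slot with the hazard rate of $f$ at its current age. So $\eta^X$ is the stationary renewal age chain, and it is Markov in the joint filtration. This proves (2).

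*Part (ii).* A renewal channel with mean gap $\mu$ has
$$\mathbb E\,z^{\eta_0}=\frac{1-F(z)}{\mu(1-z)}.$$
Here $W_y=W$ does not depend on $y$, and
$$\mathbb E\,z^{\eta^Y_0}=\mathbb E\,z^{\eta^X_0}\cdot\frac{\mu_X}{\mu_Y}W(z).$$
If $W$ has nonnegative coefficients, summing coefficients shows that the last factor is a probability generating function. The converse is immediate. $\square$

In particular, the better renewal channel has both a smaller mean age and a smaller age variance, in the weak sense.

As an example, delivery in every second slot is marginally fresher than $\mathrm{Ber}(\rho)$ for all $\rho\le1/2$. It dominates none of these channels, because $w(1)=-\rho$.

### C. When age metrics suffice

The plants in (3) can be large. The next result shows that age metrics already fail on every controlled positive kernel, including those with two states.

**Theorem 3 [Age metrics].** *Assume A.1–2 and fix a positive kernel $P$. The following are equivalent:*

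*(i) $P_a$ does not depend on $a$;*

*(ii) for every reward, $v_X\ge v_Y$ whenever $X$ is marginally fresher than $Y$;*

*(iii) for every reward, $v_X\ge v_Y$ whenever $X$ and $Y$ are finite-state erasure channels and $X$ is pathwise fresher than $Y$.*

**Proof** is in the Appendix. $\square$

The best action now can depend on whether the next packet will arrive. A channel with fewer deliveries may predict its own future better, and no monotone age metric accounts for this.

## V. Wireless Channel Application

### A. Replacing a channel by a Bernoulli model

For an erasure channel $X$, define (with $\sup\emptyset=0$)

$$\rho_-(X)=\sup\{\rho:X\succeq\mathrm{Ber}(\rho)\},\qquad \rho_+(X)=\inf\{\rho:\mathrm{Ber}(\rho)\succeq X\}.$$

By Theorem 1, any rewards and costs achieved in the model of [1] with $\rho<\rho_-$ can be achieved over $X$. With $\rho>\rho_+$, that model gives an upper bound. For $\rho$ strictly between them, it can be almost maximally wrong in either direction.

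A *Gilbert–Elliott channel* has a hidden two-state chain with a positive transition matrix $G$. It delivers with probability $d_i$ in hidden state $i$, where $0<d_1<d_2<1$. Put $G_1=\operatorname{diag}(d_1,d_2)G$ and $G_0=G-G_1$, and write $\operatorname{spr}$ for spectral radius.

**Theorem 4 [Bernoulli bounds].** *Let $X$ be an erasure channel and $p_t=\Pr(\eta^X_t=0\mid X_{<t})$.*

*(i) $\rho_+(X)=\operatorname{ess\,sup}p_0$ and $\rho_-(X)\ge\operatorname{ess\,inf}p_0$.*

*(ii) For a Gilbert–Elliott channel with $\det G\ge0$,*
$$\rho_-=1-\operatorname{spr}(G_0),\qquad\rho_+=\operatorname{spr}(G_1).$$

**Proof:** (i) Apply Theorem 2(i) with $\mathrm{Ber}(\rho)$ as the dominating channel. Let $\bar f_y(n)$ be the conditional probability that the next gap of $X$ exceeds $n$. Then
$$w_y(n)=\bar f_y(n)-(1-\rho)\bar f_y(n-1),\qquad n\ge1.$$
These numbers are nonnegative exactly when all conditional hazard rates are at most $\rho$.

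If $p_t\ge\rho>0$ almost surely, keep a delivery at time $t$ with probability $\rho/p_t$. This produces $\mathrm{Ber}(\rho)$ causally.

(ii) Since $\det G\ge0$, the update of the predicted probability of hidden state 2 is nondecreasing in its previous value. It is also at least as large after a delivery as after a loss. So, given any last $n$ outcomes, the delivery probability lies between its values after $n$ losses and after $n$ deliveries.

By the Perron–Frobenius theorem, these two values tend to $1-\operatorname{spr}(G_0)$ and $\operatorname{spr}(G_1)$. Martingale convergence places $p_0$ between them, and (i) gives one inequality for each threshold.

Conversely, $X\succeq\mathrm{Ber}(\rho)$ bounds the probability of $n$ consecutive losses by $(1-\rho)^n$. Likewise, $\mathrm{Ber}(\rho)\succeq X$ bounds that of $n$ consecutive deliveries by $\rho^n$. Take $n$-th roots. $\square$

Liggett and Steif [16] found similar run-probability thresholds for domination without causality.

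The pathwise and causal orders can be far apart even against a Bernoulli channel. Start from $\mathrm{Ber}(\rho)$ with any $\rho\in(0,1)$. Working backwards in time, delete a delivery whenever the next three surviving indicators are $010$. The recursion restarts at each run $000$, so it defines a finite-state channel $Y$.

By construction, $\mathrm{Ber}(\rho)$ is pathwise fresher than $Y$. But in $Y$ the pattern $101$ has positive probability and is always followed by a delivery. Thus $\rho_+(Y)=1$.

### B. General finite-state channels

No computable formula extends Theorem 4(ii) to arbitrary hidden chains.

**Theorem 5 [Undecidability].** *Fix a rational $\varepsilon\in(0,1/2)$. No algorithm, given a finite-state erasure channel $Y$ with rational data, distinguishes $\rho_+(Y)\le\varepsilon$ from $\rho_+(Y)>1-\varepsilon$. In particular, $\mathrm{Ber}(\rho)\succeq Y$ is undecidable for every fixed $\rho\in(0,1)$.*

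**Proof:** We use the following result of [17], based on [18]. Suppose a rational probabilistic automaton either accepts every word with probability at most $\varepsilon$, or accepts some word with probability above $1-\varepsilon$. It is undecidable which case holds. A block encoding, with invalid and incomplete blocks rejected, makes the alphabet binary.

Group the slots in triples. The first slot delivers with probability $\varepsilon$, and the third never delivers. The second behaves as follows.

- If the first slot was lost, the second delivers with probability $\varepsilon$. Its indicator is fed to the automaton as a letter.
- If the first slot delivered, the second delivers exactly when the automaton's hidden state is accepting. The automaton then restarts.

The underlying finite chain has one recurrent class. Let $Y$ be its stationary output. The past of $Y$ determines the position within a triple and the word $w$ read since the last restart. Given this past, the hidden state has the automaton's law after reading $w$. Every word occurs with positive probability, so Theorem 4(i) gives
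$$\rho_+(Y)=\max\Big\{\varepsilon,\ \sup_w\Pr(w\text{ is accepted})\Big\}.\qquad\square$$

### C. Packet scheduling

Suppose a sensor samples the state in each slot independently, with a fixed positive probability. Link availability is an independent stationary ergodic process, not identically zero, which the controller sees as its label.

In each available slot a scheduler may deliver one sample taken so far. It may use past sampling times, past availabilities and independent randomness, but not packet contents. Assume that the resulting channel $Y$ is ergodic and jointly stationary with these inputs.

**Corollary 1.** *The channel $X$ that always sends the latest sample satisfies $X\succeq Y$. This rule is therefore optimal in this class for every constrained MDP.*

**Proof:** With common inputs, $\eta^X_t\le\eta^Y_t$. Fix $t$ and let $\tau\le t$ be the last available slot. Condition on the availabilities up to $t$, the sampling times up to $\tau$, and the scheduler's randomness. These determine $(X,Y)_{\le t}$.

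The rest of $X$ is determined by $X_{\le t}$, the future availabilities, and the sampling times after $\tau$. Their conditional law depends only on $X_{\le t}$, which gives (2). $\square$

In this model, the age optimality of freshest-first service (cf. [8]) thus extends to control.

## VI. Numerical Results

Table I evaluates Theorem 4(ii) with $(d_1,d_2)=(0.2,0.9)$. The hidden chain keeps its state with probability $\lambda$ and otherwise redraws it from $(1/4,3/4)$.

| $\lambda$ | delivery rate | $\rho_-$ | $\rho_+$ |
|---|---|---|---|
| 0 | 0.725 | 0.725 | 0.725 |
| 0.3 | 0.725 | 0.597 | 0.767 |
| 0.6 | 0.725 | 0.435 | 0.818 |
| 0.9 | 0.725 | 0.260 | 0.878 |

*Table I: Best Bernoulli bounds for a Gilbert–Elliott channel.*

At $\lambda=0.9$ the link delivers 72.5% of its packets. A Bernoulli model that is safe for every plant can credit it with only about 26%.

## VII. Conclusion

One observation channel is at least as good as another for all finite MDPs exactly when it can simulate the other causally with no larger age. For renewal erasures, this reduces to the convolution order of the stationary ages. Among positive kernels, monotone age metrics are reliable for all rewards only in the uncontrolled case.

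## VIII. Future Work

Assumption A.2 excludes event-triggered transmission, where silence carries information about the state. We also give no bound on the size of the smallest plant satisfying (3). Finally, Theorem 5 uses a hidden channel state, and we do not know whether the comparison of two finite-order Markov erasure channels is decidable.

## IX. Appendix

### Proof of Theorem 1

Clearly (iii) implies (i). We show that (ii) implies (iii), and that the failure of (ii) implies (3).

**Proof that (ii) implies (iii).** Take a causal coupling $(X,Y)$, independent of the noises and the seed, and run the given policy over $Y$. Let $\ell_t$ refer to $X$. Let $\mathcal F_t$ be generated by $(X,Y)_{\le t}$, the seed, and $\xi_1,\dots,\xi_{\ell_t}$.

Since $Y$ is never fresher than $X$, the actions $a_0,\dots,a_t$ and the states $s_0,\dots,s_{\ell_t}$ are $\mathcal F_t$-measurable. Put
$$I_t=(X_{\le t},\,s_{\ell_t},\,a_{\ell_t},\dots,a_{t-1}).$$

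Given $\mathcal F_t$, the noises after $\ell_t$ are still i.i.d. and independent of the channels. Hence $s_{\ell_t},\dots,s_{t+1}$ is conditionally the Markov chain driven by the known actions $a_{\ell_t},\dots,a_t$. It is conditionally independent of $X_{t+1}$, whose conditional law depends only on $X_{\le t}$, by (2).

So the conditional laws of $s_t$ and of $I_{t+1}$ are fixed kernels evaluated at $(I_t,a_t)$. The same kernels apply under every policy over $X$.

Define a policy over $X$ that draws $a_t$ from its conditional law given $I_t$ in the system above. Both systems have $I_0=(X_{\le0},s_0)$. By induction, $(I_t,a_t)$ has the same law in both, and therefore so does $(s_t,a_t)$.

**Proof of (3).** Suppose that $X\not\succeq Y$. Call a function *local* if it depends on finitely many coordinates.

*Step 1: A compact set of simulations.* Consider joint laws of $X$ and a countable-valued process $D$, with the law of $X$ fixed. Causality at time 0 is equivalent to

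$$\mathbb E\big[\chi\cdot\big(\psi(X)-\mathbb E[\psi(X)\mid X_{\le0}]\big)\big]=0\tag{5}$$

for all bounded measurable $\psi$ and all bounded local functions $\chi$ of $(X,D)_{\le0}$. This condition is linear in the joint law. It is also preserved by weak limits, because the second factor is a fixed bounded function of $X$, which can be approximated in $L^1$ by bounded local functions.

For $k\ge1$, put $Y^k_t=(\eta^Y_t\wedge k,\sigma^Y_t)$. It takes values in the finite set $\mathcal D=\{0,\dots,k\}\times\{\text{labels of }Y\}$. Let $\mathcal J_k$ be the set of stationary laws of $(X,D)$ that have the given $X$-marginal, satisfy (5), and have $D_t\in\mathcal D$ and
$$\eta^D_0\ge\eta^X_0\wedge k\quad\text{almost surely}.$$
This set is nonempty, convex, tight and closed, so it is compact.

For some $k$, the law of $Y^k$ is not the $D$-marginal of any member of $\mathcal J_k$. Otherwise the corresponding couplings would be tight, and a weak limit as $k\to\infty$ would show that $X\succeq Y$. Fix such a $k$.

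The separation theorem and the density of local functions in $C(\mathcal D^{\mathbb Z})$ give, after an affine rescaling, a local function $\varphi$ with

$$\mathbb E\,\varphi(Y^k)=2,\qquad \mathbb E_\nu\,\varphi(D)\le0\quad\text{for all }\nu\in\mathcal J_k.\tag{6}$$

*Step 2: Amplifying the separation.* Let $A_n$ be the average of $\varphi$ over $n$ consecutive shifts. Fix $\nu\in\mathcal J_k$ and let $E=\{\lim_nA_n(D)>0\}$. We claim that $\nu(E)=0$.

Otherwise consider the stationary law $\nu(\cdot\mid E)$. Its $X$-marginal is stationary and absolutely continuous with respect to the ergodic law of $X$, so the two are equal. Forward and backward ergodic averages agree almost surely, so $E$ is determined by $D_{\le0}$ up to a null set. Conditioning on $E$ therefore preserves (5). Thus $\nu(\cdot\mid E)$ belongs to $\mathcal J_k$ and gives $\varphi$ a positive mean, contradicting (6).

It follows that $\mathbb E_\nu A_n^+\to0$ for each $\nu\in\mathcal J_k$. These expectations are continuous in $\nu$. Along $n=2^j$ they are nonincreasing, by stationarity and convexity. By Dini's theorem, the convergence along this sequence is uniform on $\mathcal J_k$.

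On the other hand, $A_n(Y^k)\to2$ almost surely. Take $g=\mathbf 1\{A_n\ge1\}$ with $n=2^j$ large. This is a function of some number $N$ of consecutive symbols, and

$$\mathbb E\,g(Y^k)\ge1-\varepsilon/2,\qquad\max_{\nu\in\mathcal J_k}\mathbb E_\nu\,g(D)\le\varepsilon/2.\tag{7}$$

*Step 3: A plant that audits reported ages.* For $m\ge2$, the state of the plant $M_m$ consists of two shift registers. The first holds tokens from $\{1,\dots,m\}$ in positions $0,\dots,k-1$. The second holds $N$ records from $\mathcal D$. The reward is $g$ evaluated on the second register.

An action consists of a report $(d,\sigma)\in\mathcal D$ and a guessed token. The record $D_t$ equals $(d,\sigma)$ if $d<k$ and the guess matches the token in position $d$. Otherwise $D_t=(k,\sigma)$.

With probability $1-1/m$, both registers shift: a fresh uniform token enters position 0 of the first, and $D_t$ enters the second. With probability $1/m$ a *fault* occurs, and the next state is uniform on the whole state space. Hence $M_m$ is positive.

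Over $Y$, the controller reports $Y^k_t$ and guesses the newest token of its freshest known state. After the initial slots, the second register holds the last $N$ symbols of $Y^k$, unless a fault occurred in the last $N+k$ transitions. Therefore
$$v_Y(M_m)\ge1-\varepsilon/2-(N+k)/m.\tag{8}$$

Over $X$, take a policy within $1/m$ of optimal, and let $t\ge k$. A report $d<\eta^X_t\wedge k$ concerns the token generated at time $t-d>\ell_t$. Given the channel, the tokens generated after $\ell_t$ are independent of $a_t$. Allowing for faults,
$$\Pr(\eta^D_t<\eta^X_t\wedge k)\le(k+1)/m.$$

Extend $D$ by a constant to negative times. Each $D_{\le t}$ is a function of $X_{\le t}$ and of variables independent of $X$, so (5) holds after every time shift. Average the laws of $(X,D)$ shifted by $0,\dots,T-1$, and let $\nu_m$ be a weak limit point as $T\to\infty$. It is stationary, has the correct $X$-marginal and satisfies (5). Moreover,

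$$\nu_m(\eta^D_0<\eta^X_0\wedge k)\le\frac{k+1}m,\qquad \mathbb E_{\nu_m}g\ge v_X(M_m)-\frac{N+1}m.$$

The family $(\nu_m)$ is tight, and each of its limit points as $m\to\infty$ lies in $\mathcal J_k$. By (7), $\limsup_m v_X(M_m)\le\varepsilon/2$. Together with (8), this proves (3) for large $m$. $\square$

### Proof of Theorem 3

Clearly (ii) implies (iii).

**Proof that (i) implies (ii).** Let $\gamma$ be the stationary law of the common matrix $P$, and write $r_a=r(\cdot,a)$. Actions affect neither states nor information, so a myopic policy is optimal. Hence
$$v_X=\mathbb E\,q(\eta^X_0),\qquad q(n)=\sum_s\gamma(s)\max_a(P^nr_a)(s).$$
The function $q$ is nonincreasing, because $\max_aP^{n+1}r_a\le P\max_aP^nr_a$ and $\gamma P=\gamma$.

**Proof that (iii) implies (i).** Suppose that two actions, called 1 and 2, have $P_1\ne P_2$. Let $p>0$ be the smallest transition probability. Beliefs are row vectors, and $\|\cdot\|$ is the maximum norm.

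For $y\in\mathbb R^{\mathcal S}$, with positive and negative parts $y^\pm$, set
$$r(\cdot,1)=-y^-,\qquad r(\cdot,2)=-y^+.$$
Give every other action the reward $-2\|y\|-1$. If $y(s)\ne0$, exactly one action $a^*(s)$ has reward zero at $s$, and the rest have negative rewards. The best immediate reward at a belief $x$ is
$$R(x)=-\min(xy^+,\,xy^-).$$

*Step 1: A decision that depends on the next delivery.* We find $y$ with no zero entry, and a belief $x$, such that

$$xy\quad\text{and}\quad xy+R(xP_1)-R(xP_2)\quad\text{have strictly opposite signs.}\tag{9}$$

It suffices to arrange $xy=0$ and $R(xP_1)\ne R(xP_2)$. Adding a small constant of suitable sign to $y$ then gives (9).

If $|\mathcal S|\ge3$, choose a state $i$ whose rows in $P_1$ and $P_2$ differ. They differ in at least two entries, hence in some entry $j\ne i$. Take $x=e_i$, $y(i)=0$, $y(j)=1$, and $y=-1/p$ elsewhere. Then $R(xP_a)=-P_a(i,j)$ for $a=1,2$, as required.

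If $|\mathcal S|=2$, the beliefs form an interval. The largest and the smallest of the four rows of $P_1,P_2$ are distinct. The nonzero affine map $x\mapsto x(P_1-P_2)$ cannot vanish at both, so one of them, $x$, has $xP_1\ne xP_2$. Choose $y\ne0$ with $xy=0$, signed so that $x=P_{a^*(i)}(i,\cdot)$ for some state $i$. The beliefs $xP_1$ and $xP_2$ lie on the same closed side of $x$, where $R$ is strictly monotone. Thus $R(xP_1)\ne R(xP_2)$.

*Step 2: The channels.* A *block* has $L$ delivered slots followed by two special slots, and carries its own fair coin.

- If $|\mathcal S|\ge3$, the first special slot delivers. The second is lost exactly on heads.
- If $|\mathcal S|=2$, the block is independently *active* with probability $\alpha$. In an active block the first special slot is lost, and the second is lost exactly on heads. In an inactive block both deliver.

A *frame* consists of $2^m$ marker slots followed by $m$ blocks. Channel $X$ delivers in all marker slots. Channel $Y$ agrees with $X$, except that it loses the one marker slot whose index encodes the $m$ coins of the frame.

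Take independent frames with a uniformly random phase. Both channels are stationary, ergodic and finite-state, and $X$ is pathwise fresher than $Y$.

Modulo the frame length, the slots in which $Y$ can lose a packet have a unique longest run. So the past of $Y$ almost surely determines the phase. A controller over $Y$ therefore knows all $m$ coins before the first block.

*Step 3: The value of knowing the coins.* Consider the total reward over the $m$ blocks when the coins are announced at the start. Let $V(s)$ be its optimal value from state $s$. It depends on the coins. Write $\operatorname{sp}$ for maximum minus minimum.

The fully observed Bellman operator fixes 0 and contracts $\operatorname{sp}$ by the factor $1-p$. Suppose the value at the start of the next block has span at most 1. All rewards are nonpositive, and at most $2\|y\|$ need be lost in the special slots. So the value at the $L$-th slot has span at most $2\|y\|+1$. By backward induction, for large $L$ the value at the start of every block has span at most
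$$\delta=(1-p)^{L-1}(2\|y\|+1)\le1,$$
uniformly in $m$ and in the coins.

Define the *regret* of an action as the optimal value minus that action's value in this informed problem. At the first special slot with belief $x$, the advantage of action 1 over action 2 is the first expression in (9) on tails and the second on heads, up to $O(\delta)$. Every other action has regret at least $1-O(\delta)$. Hence, for large $L$, there is $\kappa_0>0$, independent of $m$, such that each action has regret at least $\kappa_0$ for one outcome of the block's coin.

When $|\mathcal S|=2$, the action values at the $L$-th slot equal the immediate rewards plus a constant, up to $O(\alpha+\delta)$. Take $\alpha$ small and $L$ large, and decrease $\kappa_0$ if necessary. Every action other than $a^*(i)$ then has regret at least $\kappa_0$ in state $i$ at that slot.

Now take any policy over $X$, and even reveal the phase to it. Its history and action at the first special slot are independent of the block's coin.

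If $|\mathcal S|\ge3$, its belief there is $x=e_i$ with probability at least $p$. If $|\mathcal S|=2$, the state at the $L$-th slot is $i$ with probability at least $p$. The policy then either incurs regret at least $\kappa_0$ at once, or reaches belief $x$ with probability $\alpha$. In both cases the expected regret per block is at least
$$\kappa=p\alpha\kappa_0/2,$$
where we put $\alpha=1$ when $|\mathcal S|\ge3$.

Expected regrets add up to the shortfall from the optimal value, and marker slots pay at most zero. So the expected reward per frame over $X$ is at most
$$\mathbb E\max_sV(s)-m\kappa.$$

Over $Y$, the controller loses at most $\|y\|$ in the marker slots and then follows the informed optimal policy. It earns at least
$$\mathbb E\min_sV(s)-\|y\|$$
per frame. Since $\operatorname{sp}V\le1$, choosing $m$ with $m\kappa>\|y\|+1$ gives $v_Y>v_X$. Thus (iii) fails. $\square$
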